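# Local Minima of Unrestricted Crew Scheduling Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

The local minima of the unrestricted crew scheduling problem at a single airport are analyzed. A pairing of $N$ arrivals with $N$ departures is called $k$-stable if no exchange among at most $k$ crews lowers the total waiting-time. For a random schedule and $2\le k=o(\sqrt N)$, the number of such pairings is $N!\,c_k^Ne^{o(N)}$ in probability, where $c_2=1/2$ and $c_k=1/((k+1)\ln2)$ for $k\ge3$. For fixed $k$, a uniformly chosen $k$-stable pairing has waiting-time $(c_k/2+o(1))N$. It is asymptotically homogeneous in time for $k=2$, but for every fixed $k\geq3$ it breaks the period into $k+1$ equal blocks. The average number of 2-stable pairings is computed exactly. Finally, the least $k$ for which all local minima are global, divided by $\sqrt{2N}$, converges in law to the maximum of a Brownian excursion.

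## 1 Introduction

When its global restrictions are dropped, periodic crew scheduling separates into one problem per airport: pair arrivals with departures so as to minimize the waiting-time, or *energy*. Lagerholm, Peterson and Söderberg [1] analyzed this problem in support of an algorithm for the restricted case [2]. They computed the degeneracies of its energy levels, and showed that the ground-state energy of a random problem scales like $\sqrt N$, while a random pairing has mean energy $N/2$. The typical ground-state entropy of the related assignment problem on a line was later studied in ref. [3].

In ref. [1], difficulty is measured by the chance of hitting a ground-state at random. An exchange algorithm, however, stops at the first pairing that it cannot improve. In this paper we ask how many such pairings there are, what they look like, and how large the exchanges must be to eliminate all but the optimal ones.

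We have not found these questions in the literature. Local optima are generally hard to count: for 2-exchanges in the random travelling salesman problem, ref. [4] gives an upper bound on their mean number and conjectures a smaller one. Here the growth rate can be found exactly for every fixed $k$. It also reveals a structure that is absent from the input. For $k\ge3$, typical local minima break time-translation symmetry, although the flights are spread uniformly.

The method has three steps. Stability is first expressed as a condition on arcs covering a circle. The count is then reduced to an entropy maximization. Finally, a change of time variable turns this into an inequality for monotone circle maps, which is proved together with its case of equality.

The inequality has two close predecessors. The finite configurations to which we reduce it appear for $k=3$ in work of Chudnovsky, Seymour and Sullivan on feedback arc sets [5], as does the reduction used when a gap vanishes. The constant $\ln2$ occurs in Sadov's bound for Shapiro–Diananda cyclic sums [6], shown to be sharp by Sheremet [7], who also studies their Hessian at the equal point. Sadov's block argument would give $k\ln2$ in our inequality. We need the sharp value $(k+1)\ln2$.

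Section 2 defines the local minima. Section 3 counts and describes them for given schedules, and Section 4 treats random schedules. Conclusions are drawn in Section 5.

## 2 Local Minima in Crew Scheduling

### 2.1 The Local Problem

A problem consists of $N$ arrivals and $N$ departures at distinct times on a circle of unit length. Their cyclic order is the **topology**. In a **random problem**, all $2N$ times are independent and uniform.

A **pairing** is a bijection from arrivals to departures. Each pair defines a **line**, the arc running forward from the arrival to the departure. The energy $E$ is the total length of the lines.

The number of lines covering a time $t$ rises by one at each arrival and drops by one at each departure. It therefore equals $h(t)+m$, where $h$ is determined by the problem, $\min h=0$, and the integer $m\ge0$ depends on the pairing. Hence $E=E_0+m$, with $E_0=\int h$.

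Write $H=\max h$. Starting where $h=0$, number the arrival times $a_j$ and the departure times $d_j$ in order, and extend them periodically. Then

$$a_j<d_j<a_{j+H}.\tag{1}$$

The pairing $a_j\to d_j$ has $m=0$. Thus a pairing is a ground-state precisely when its lines leave some time uncovered.

### 2.2 Stable Pairings

A pairing is **$k$-stable** if no pairing that differs from it in at most $k$ pairs has strictly lower energy. Let $L_k$ be the number of $k$-stable pairings.

The endpoints of any set of lines form a smaller problem, to which Section 2.1 applies. Consequently,

> a pairing is $k$-stable if and only if no set of at most $k$ of its lines covers the circle.

In particular, $L_k$ depends only on the topology.

## 3 Analysis for Fixed Topology

Throughout this section we consider an arbitrary sequence of problems, and integers $k=k(N)\geq2$, such that $N\to\infty$ and $kH/N\to0$. Put

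$$c_2=\frac12,\qquad c_k=\frac1{(k+1)\ln2}\quad(k\ge3).\tag{2}$$

### 3.1 Two Families of Stable Pairings

For $k=2$, allow $a_j$ to be paired with $d_{j+s}$ for $0\le s<r$, where $r=\lfloor N/2\rfloor-H$. By eq. (1), each allowed line contains fewer than $N/2$ arrivals, so two lines cannot cover the circle. The allowed pairs form an $r$-regular bipartite graph. By the van der Waerden bound [8], such a graph has at least $N!(r/N)^N$ perfect matchings.

For $k\ge3$, cut the period at $k+1$ times, called **barriers**. A pairing in which no line crosses two barriers is $k$-stable, since any $k$ lines miss a barrier.

Let $s=\lfloor N/(k+1)\rfloor-H$, and place the barriers so that block $j$ contains $n_j\ge s+H$ arrivals. Let $h_j$ be the value of $h$ at the start of block $j$. Exactly $s_j=n_j-h_{j+1}\ge s$ indices $i$ have both $a_i$ and $d_i$ in this block. Fix $1\le m\le s$, and proceed as follows.

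1. Among these indices, choose $s_j-m$ disjoint pairs $a_i\to d_{i'}$ with $i<i'$. Such choices correspond to partitions of the $s_j$ indices into $m$ classes, by linking successive elements of each class. Their number is the Stirling number $S(s_j,m)$.
2. Block $j$ now has $m+h_{j+1}$ unused arrivals and $m+h_j$ unused departures. Pair the unused arrivals of each block arbitrarily with the unused departures of the next.

Let $\sigma(s,m)=m!\,S(s,m)$ be the number of surjections from $s$ points onto $m$ points. Using $S(n+1,m)\ge mS(n,m)$ and $\sum_j(h_j+s_j)=N$, we get

$$L_k\ge\prod_j(m+h_j)!\,S(s_j,m)\ge m^{N-(k+1)s}\,\sigma(s,m)^{k+1}.$$

The sum $F_s=\sum_m\sigma(s,m)$ has exponential generating function $1/(2-e^z)$, so

$$F_s\sim\frac{s!}{2(\ln2)^{s+1}}.\tag{3}$$

Choose $m$ to maximize $\sigma(s,m)$. Then $\sigma(s,m)\ge F_s/s$, and $m^s\ge\sigma(s,m)\ge s!$ gives $m\ge s/e$. Also $s\to\infty$ and $(k+1)s=N-o(N)$. Stirling's formula now yields, for both families,

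$$L_k\ge N!\,c_k^N\,e^{-o(N)}.\tag{4}$$

### 3.2 An Inequality for Circle Maps

Fix $k$. Call $\Phi:\mathbb R\to\mathbb R$ **admissible** if

- it is nondecreasing and left-continuous, with $\Phi(y+1)=\Phi(y)+1$;
- its displacement $u(y)=\Phi(y)-y$ is bounded below by a positive constant;
- its $k$-th iterate satisfies $\Phi^k(y)\le y+1$ for all $y$.

**Lemma.** *Every admissible map satisfies*

$$I(\Phi)\equiv\int_0^1\frac{dy}{\Phi(y)-y}\ \ge\ \frac1{c_k}.\tag{5}$$

*For $k=2$, equality requires $u\equiv1/2$. For $k\ge3$, it requires that, for some $y_*$ and with $w=1/(k+1)$,*

$$\Phi(y)=y_*+(j+2)w\quad\text{on }(y_*+jw,\;y_*+(j+1)w],\qquad j\in\mathbb Z.\tag{6}$$

We start with an observation on two nondecreasing maps $\Phi_1,\Phi_2$ that commute with the unit shift. Let $\Phi_1^*(z)=\inf\{y:\Phi_1(y)\ge z\}$. Then

$$\Phi_2\circ\Phi_1\le\mathrm{id}+c\quad\Longrightarrow\quad\Phi_2\le\Phi_1^*+c.\tag{7}$$

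The graphs of $\Phi_1$ and $\Phi_1^*$ are mirror images in the diagonal, so their mean displacements are opposite. Thus the mean displacements of $\Phi_1$ and $\Phi_2$ sum to at most $c$. If the sum equals $c$, then $\Phi_2=\Phi_1^*+c$ almost everywhere.

For $k=2$ this gives $\int_0^1u\le1/2$, and the lemma follows from Jensen's inequality.

Now let $k\ge3$. To capture the case of equality, we treat the more general functional $I_\psi=\int_0^1\psi(u(y))\,dy$, where $\psi$ is any $C^1$ function on $(0,\infty)$ with

$$0.9\le-x^2\psi'(x)\le1.1.\tag{8}$$

Such a $\psi$ is decreasing, and we set $\psi(0)=\infty$.

A **barrier system of order $r\geq1$** is a nondecreasing sequence $Y=(y_j)$ with $y_{j+q}=y_j+1$, where $q=kr+1$. It defines the map

$$\Phi_Y(y)=y_{j+r+1}\quad\text{on }(y_j,y_{j+1}].$$

That is, $\Phi_Y(y)$ is the $(r+1)$-th barrier at or after $y$, counted with multiplicity. Write $I_\psi(Y)$ for $I_\psi(\Phi_Y)$.

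Up to translation, the systems of a given order form a compact set. On it, $I_\psi$ is lower semicontinuous by Fatou's lemma. Let $J_r$ be its minimum, which is finite.

**Step 1: $I_\psi(\Phi)\ge\inf_rJ_r$.** We use a discrete form of Poincaré's rotation number. For a large integer $M$, define

$$G(j)=\lceil M\Phi(j/M)\rceil-1,\qquad j\in\mathbb Z.$$

This map is nondecreasing, commutes with the shift by $M$, and satisfies $G(j)>j$ and $G^k(j)<j+M$.

Modulo $M$ it has a periodic orbit, of $q'$ points say, on which $G^{q'}(j)=j+rM$ with $r\ge1$. Since $G^{kr}(j)<j+rM$, we have $q'\geq kr+1$.

List the integers congruent to points of this orbit in increasing order, as $My_j$. The map $G$ permutes them monotonically, and hence shifts their index by $r$. For $y\in(y_j,y_{j+1}]$ it follows that

$$\Phi(y)\le\Phi(y_{j+1})\le y_{j+r+1}+1/M.$$

Deleting barriers until $kr+1$ remain per period can only raise this bound. So $\Phi-1/M\le\Phi_Y$ for some barrier system $Y$, and $\int_0^1\psi(u-1/M)\ge\inf_rJ_r$. Now let $M\to\infty$.

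**Step 2: for $r\ge2$, a minimizing system has two coincident barriers.** Suppose that all barriers are distinct. Put

$$A_j=y_{j+r}-y_j,\qquad B_j=y_{j+r+1}-y_j,\qquad C_j=1-B_j,$$

all of which lie in $(0,1)$. With $\Psi'=\psi$, and sums taken over one period,

$$I_\psi(Y)=\sum_j\big[\Psi(B_j)-\Psi(A_j)\big].$$

Consider the vector

$$\xi_j=\exp\big(2\pi\mathrm i\,(y_j-j)/r\big).$$

It is $q$-periodic, because $1-q=-kr$. The second variations of $I_\psi$ along its real and imaginary parts add up to

$$Q=\sum_j\psi'(B_j)\,|\xi_{j+r+1}-\xi_j|^2-\sum_j\psi'(A_j)\,|\xi_{j+r}-\xi_j|^2 .$$

Since $\sin x\ge x-x^3/6$ and $\pi^2/(6r^2)<1/2$, we have

$$|\xi_{j+r}-\xi_j|\le\frac{2\pi}rA_j,\qquad|\xi_{j+r+1}-\xi_j|=2\sin\frac{\pi C_j}r\ge\frac{2\pi}r\Big(C_j-\frac{C_j^3}2\Big).$$

By eq. (8), therefore,

$$Q\le\Big(\frac{2\pi}r\Big)^2\Big[1.1\,q-0.9\sum_j\chi(C_j)^2\Big],\qquad\chi(C)=\frac{C-C^3/2}{1-C}.$$

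The power series of $\chi$ has nonnegative coefficients, so $\chi^2$ is increasing and convex on $[0,1)$. Since $\sum_jB_j=r+1$, the mean of the $C_j$ is

$$1-\frac{r+1}{kr+1}\ge\frac47\qquad(k\ge3,\ r\ge2).$$

But $0.9\,\chi(4/7)^2=0.9\,(164/147)^2>1.12$. Jensen's inequality gives $Q<0$, so $Y$ is not a minimizer.

**Step 3: $J_r\ge J_{r-1}$ for $r\ge2$.** Take a minimizer of order $r$, indexed so that $y_0=y_1$. Delete the $k$ barriers with indices $1,1+r,\dots,1+(k-1)r$ modulo $q$. A system of order $r-1$ remains, and its map sends $y\in(y_j,y_{j+1}]$ to the $r$-th surviving barrier with index above $j$.

If one of $j+1,\dots,j+r$ was deleted, this barrier is at least $y_{j+r+1}$. Otherwise $j+r\equiv0\pmod q$, and the barrier is $y_{j+r}=y_{j+r+1}$. The map has not decreased anywhere, so $I_\psi$ has not increased.

Together, the three steps give

$$I_\psi(\Phi)\ge J_1.\tag{9}$$

Take $\psi(x)=1/x$. A system of order one has $k+1$ gaps $g_j=y_{j+1}-y_j$. If a gap vanishes, then $I=\infty$. Otherwise

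$$I(Y)=\sum_j\ln\frac{g_j+g_{j+1}}{\sqrt{g_jg_{j+1}}}\ge(k+1)\ln2,\tag{10}$$

with equality only when all gaps equal $w$. This proves eq. (5).

**Step 4: equality.** Suppose that $I(\Phi)=(k+1)\ln2$. Let $\theta$ be $C^1$ with compact support in $(0,\infty)$. For small $|\epsilon|$, the function $\psi=1/x+\epsilon\theta$ satisfies eq. (8). By eq. (9), there is a system $Y_\epsilon$ of order one with

$$I(Y_\epsilon)+\epsilon I_\theta(Y_\epsilon)\le I(\Phi)+\epsilon I_\theta(\Phi).$$

By eq. (10), $I(Y_\epsilon)\ge I(\Phi)$, so $\epsilon I_\theta(Y_\epsilon)\le\epsilon I_\theta(\Phi)$. Moreover $I(Y_\epsilon)\to(k+1)\ln2$ as $\epsilon\to0$, which forces all gaps of $Y_\epsilon$ to tend to $w$. Using both signs of $\epsilon$, we obtain

$$I_\theta(\Phi)=\frac1w\int_w^{2w}\theta(x)\,dx .$$

Thus $u$ is uniformly distributed on $[w,2w]$, with mean $3w/2$. By left-continuity, $u\ge w$ everywhere. Since $\Phi^k\le\mathrm{id}+(k+1)w$ and $k\ge3$, it follows that

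$$\Phi(\Phi(y))\le y+3w,\qquad\Phi(\Phi(y)+w)\le\Phi^3(y)\le y+4w.$$

Apply eq. (7) with $\Phi_1=\Phi$ and $c=3w$, first to $\Phi_2=\Phi$ and then to $\Phi_2=\Phi(\cdot+w)-w$. In both cases the mean displacements sum to $3w$, so both maps equal $\Phi^*+3w$ almost everywhere. Hence $u$ has period $w$.

Finally, choose $y_n\to y_*$ with $u(y_n)\to2w$. Monotonicity gives $u(y)\ge y_*+2w-y$ on $(y_*,y_*+w]$. Both sides have mean $3w/2$ there, so they agree. This is eq. (6), and the lemma is proved. ∎

### 3.3 The Entropy of Stable Pairings

Keep $k$ fixed, and assume that the arrival times and the departure times each become equidistributed. Describe a pairing by the empirical measure $\mu_N$ of its $N$ pairs (arrival time, departure time) on the torus.

For a probability measure $\mu$ with uniform marginals and density $p$, let $\mathcal S(\mu)=-\iint p\ln p$. For all other $\mu$, let $\mathcal S(\mu)=-\infty$. This functional is upper semicontinuous in the weak topology. The large deviation principle for random permutations [9] gives, for every closed set $\mathcal C$,

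$$\limsup_{N\to\infty}\frac1N\ln\frac{\#\{\text{pairings with }\mu_N\in\mathcal C\}}{N!}\le\max_{\mathcal C}\mathcal S.\tag{11}$$

It is usually stated for the times $j/N$. Equidistribution changes the ordered times by $o(1)$ uniformly, which does not affect eq. (11).

The $k$-tuples of pairs $(a,b)$, $a\ne b$, whose open arcs cover the circle form an open set $U$. Hence

$$\mathcal C_k=\{\mu:\mu^{\otimes k}(U)=0\}$$

is closed. It contains $\mu_N$ for every $k$-stable pairing. We now bound the entropy of a measure $\mu\in\mathcal C_k$ with $\mathcal S(\mu)>-\infty$.

Lift the off-diagonal points of its support to pairs with $a<b<a+1$, and define the **reach**

$$\phi(x)=\sup\{b:(a,b)\text{ is such a pair and }a<x\}.$$

This map is nondecreasing and left-continuous, and commutes with the unit shift. It has three further properties.

- *It satisfies $\phi^k(x)\le x+1$.* Otherwise, left-continuity gives points $x_0=x,x_1,\dots,x_k$ with $x_j<\phi(x_{j-1})$ and $x_k>x+1$. For each $j$, some arc of the support starts before $x_{j-1}$ and ends after $x_j$. These $k$ arcs cover the circle, which is impossible for $\mu\in\mathcal C_k$.
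- *Its displacement is bounded below.* Since the marginals agree, the mass of the arcs covering $x$ is independent of $x$. It equals the mean arc length $\lambda>0$. These arcs end in $(x,\phi(x)]$, so $\phi(x)-x\ge\lambda$.
- *The measure $\mu$ is carried by $\mathcal B=\{a<b\le\phi(a)\}$,* because $\phi$ has only countably many jumps.

Consider the operator $(Kf)(a)=\int_a^{\phi(a)}f(b)\,db$ on periodic functions. Its kernel is bounded, and the kernel of some power is bounded below by a positive constant. By the Perron–Jentzsch theorem, $Kf=\rho f$ for some $\rho>0$ and some $f$ bounded away from $0$ and $\infty$. Normalize so that $\int_0^1f=1$. Then

$$p_0(a,b)=\frac{f(b)}{\rho f(a)}\,\mathbf 1_{\mathcal B}(a,b)$$

is a probability density on the torus. Gibbs' inequality and the equality of the marginals give the standard bound

$$\mathcal S(\mu)\le-\iint p\ln p_0=\ln\rho,\tag{12}$$

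with equality only for $p=p_0$.

Now use $y=\int_0^af$ as a new time variable. This conjugates $\phi$ to an admissible map $\Phi$, and the eigenvalue equation becomes $\Phi(y)-y=\rho f(a)$. Therefore

$$I(\Phi)=\int_0^1\frac{f(a)\,da}{\rho f(a)}=\frac1\rho .$$

The lemma and eq. (12) yield

$$\mathcal S(\mu)\le\ln c_k .\tag{13}$$

Suppose that equality holds. For $k=2$, the function $f$ is constant and $\phi(a)=a+1/2$. Thus $\mu$ is the **homogeneous state**, with density $2$ on the arcs shorter than $1/2$.

For $k\ge3$, the map $\Phi$ is given by eq. (6), and $\rho=w/\ln2$. Integrating $da=\rho\,dy/u(y)$ shows that each block has length $\rho\ln2=w$ in the original time as well. It also shows that $f(a)\propto2^{-x(a)}$, where $x(a)\in[0,1]$ is the relative position of $a$ within its block. Thus $\mu$ is a **block state**. There are $k+1$ equally spaced barriers, and

$$p(a,b)=\begin{cases}(k+1)\ln2\cdot2^{\,x(a)-x(b)}&\text{if the arc from $a$ to $b$ crosses at most one barrier,}\\0&\text{otherwise.}\end{cases}\tag{14}$$

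The block states differ only by a translation in time.

The mean arc length is $1/4$ in the homogeneous state. In a block state, it equals the mass crossing a barrier,

$$w^2(k+1)\ln2\int_0^12^x\,dx\int_0^12^{-x}\,dx=\frac w{2\ln2}.$$

In both cases it is $c_k/2$.

### 3.4 Large Exchanges

When $k\to\infty$, a direct upper bound suffices. There are at most $H^N$ ground-states. Consider instead a $k$-stable pairing with $m\ge1$.

Choose a time $x_0$ between events, and let $x_{j+1}$ lie just after the last endpoint of a line covering $x_j$. By stability we can take $x_k<x_0+1$. So $x_0,\dots,x_{k-1}$ are $k$ barriers, and no line crosses two of them. There are at most $\binom{2N}k=e^{o(N)}$ ways of placing these barriers among the events.

Fix $m$ and the barriers. At the start of each block, assign the letters $1,2,\dots$ to the lines present, in order of age. Give each new arrival the smallest free letter in $\{1,\dots,m+H\}$, and at each departure record the letter of the line that ends. The resulting words determine the pairing. The word of a block with $n_j$ departures has length $n_j$, and must contain each of $1,\dots,m$.

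A uniformly random word does so with probability at most $\pi_m(n_j)$, where $\pi_m(n)=\sigma(n,m)/m^n$ is the same probability for an alphabet of $m$ letters. The function $\pi_m$ is increasing and log-concave, being the distribution function of a sum of independent geometric variables. With $s=\lceil N/k\rceil$, the number of pairings is therefore at most

$$(m+H)^N\pi_m(s)^k\le(1+H/m)^NF_s^{\,k}.$$

For $m\ge s/3$, the first factor on the right is $e^{o(N)}$, since $H=o(s)$. For $m<s/3$, including $m=0$, use instead the bound $(s/3+H)^N$ and note that $1/3<1/(e\ln2)$. Summing over $m$ and the barriers, and using eq. (3), we get

$$L_k\le N!\,(k\ln2)^{-N}e^{o(N)}=N!\,c_k^Ne^{o(N)}\qquad(k\to\infty).\tag{15}$$

### 3.5 The Number and Shape of the Local Minima

**Theorem 1.** *For any sequence of problems with $N\to\infty$, and any $k=k(N)\ge2$ with $kH/N\to0$,*

$$L_k=N!\,c_k^N\,e^{o(N)}.$$

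Indeed, the lower bound is eq. (4). For the upper bound we may pass to a subsequence on which $k$ is constant or tends to infinity. The second case is eq. (15). In the first, space the $2N$ events equally, which leaves $L_k$ unchanged. Since $H=o(N)$, arrivals and departures become equidistributed, and eqs. (11) and (13) apply. ∎

**Theorem 2.** *Fix $k\ge2$, and let the arrival times and the departure times each become equidistributed as $N\to\infty$. Choose a $k$-stable pairing uniformly at random. Then the following hold in probability.*

- *For $k=2$, $\mu_N$ converges weakly to the homogeneous state.*
- *For $k\ge3$, the weak distance from $\mu_N$ to the set of block states (14) tends to zero.*
- *In both cases, $E/N\to c_k/2$.*

Here equidistribution implies $H=o(N)$, so eq. (4) holds. The measures in $\mathcal C_k$ at distance at least $\epsilon$ from the stated limits form a compact set. By Section 3.3, the maximum of $\mathcal S$ on this set is strictly below $\ln c_k$. By eqs. (4) and (11), the corresponding pairings are an exponentially small fraction of the stable ones. The energy statement follows because arc length is bounded and continuous off the diagonal, to which the limits give no mass. ∎

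The exceptional role of $k=2$ is a matter of competition. Lines shorter than $1/k$ give the growth rate $1/k$, while $k+1$ barriers give $1/((k+1)\ln2)$. At $k=2$ these rates are $0.5$ and $0.481$. At $k=3$ they are $0.333$ and $0.361$.

## 4 Topology Statistics

For a random problem, $h$ is a simple random walk bridge of $2N$ steps, measured from its minimum. By the theorems of Donsker and Vervaat [10], $h/\sqrt{2N}$, read from that minimum with the events equally spaced, converges in law to the standard Brownian excursion $\mathbf e$ on $[0,1]$.

In particular, $H/\sqrt N$ is tight. So Theorem 1 holds in probability for $2\le k=o(\sqrt N)$, and Theorem 2 applies for each fixed $k\geq2$.

### 4.1 The Average Number of 2-Stable Pairings

The ratio $\langle L_2\rangle/N!$ is the probability that no two of $N$ independent random lines cover the circle. Condition on the unordered endpoints of each line. This gives $N$ chords, and each line is one of the two arcs of its chord, with equal probability.

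For a set $\mathcal D$ of chords, let $Z(\mathcal D)$ count the choices of arcs in which no two cover the circle. We claim that $Z(\mathcal D)$ equals the number of subsets of pairwise crossing chords, including the empty set. Identities of this type are known for split systems [11], and the proof is short.

Let $\alpha$ be the shortest of all the arcs, belonging to the chord $c$, and let $\mathcal D_c$ be the set of chords crossing $c$.

- Suppose that $\alpha$ is chosen. It contains no other arc, so it cannot cover the circle together with one other line. This leaves $Z(\mathcal D\setminus c)$ choices.
- Suppose that its complement is chosen. Every other chord not crossing $c$ must then use its arc disjoint from $\alpha$. An arc of a chord in $\mathcal D_c$ misses part of $\alpha$. Hence only pairs within $\mathcal D_c$ impose further conditions, leaving $Z(\mathcal D_c)$ choices.

Thus $Z(\mathcal D)=Z(\mathcal D\setminus c)+Z(\mathcal D_c)$. The number of pairwise crossing subsets obeys the same recursion, and both counts are $1$ for the empty set. This proves the claim.

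Exactly one of the $(2j-1)!!$ matchings of $2j$ points on a circle has all its chords crossing. With $(-1)!!=1$, we obtain the following.

**Theorem 3.** *For a random problem of size $N$,*

$$\langle L_2\rangle=\frac{N!}{2^N}\sum_{j=0}^N\binom Nj\frac1{(2j-1)!!},\qquad\text{and}\qquad\langle L_2\rangle\sim\frac{N!}{2^{N+1}}\,e^{\sqrt{2N}-1/4}\quad(N\to\infty).$$

For the asymptotic form, write the summand as $\frac{(2N)^j}{(2j)!}\prod_{i<j}(1-i/N)$. The first factors sum to $\cosh\sqrt{2N}$ over all $j\geq0$, and concentrate at $j\sim\sqrt{N/2}$. There the product tends to $e^{-1/4}$, and everywhere it lies in $[0,1]$. ∎

For $N=1,2,3,4$ the formula gives $1,\ 5/3,\ 19/5,\ 382/35$. The average ground-state degeneracies in ref. [1] are $1,\ 5/3,\ 37/10,\ 353/35$.

All $N$ random lines miss a given time with probability $2^{-N}$. Hence $N!\,2^{-N}\le\langle L_k\rangle\le\langle L_2\rangle$ for every $k\ge2$. For fixed $k\ge3$, the average therefore exceeds the typical value exponentially, and its growth rate does not reveal $c_k$.

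### 4.2 The Exchange Size Needed for Optimality

Let $k^*$ be the least $k\geq1$ for which every $k$-stable pairing is a ground-state. Let $\ell_j\geq1$ be the value of $h$ just before $d_j$, and define

$$T(j)=j+\ell_j,\qquad\nu=\min\{n:T^n(0)\ge N\}.$$

The map $T$ is nondecreasing, since $\ell_{j+1}\ge\ell_j-1$. Its iteration is a periodic version of the bounce path of a Dyck path, whose length is known to be distributed like the height of the path [12]. We first show that

$$\nu-1\le k^*\le\nu\qquad\text{if }H<N.\tag{16}$$

In an excited pairing, at least $\ell_j+1$ lines are present just before $d_j$. They end at distinct departures, so one of them covers $[d_j,d_{T(j)}]$. Thus at most $\nu$ lines suffice to cover the circle, and $k^*\le\nu$.

Conversely, consider the pairing $a_j\to d_{j+1}$. By eq. (1) its lines are shorter than one period, so its energy is $E_0+1$. Exactly the arrivals with index at most $j-1+\ell_j$ precede $d_j$. Hence a line that starts before $d_j$ ends no later than $d_{T(j)}$.

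Take a minimal cover by $r$ of these lines. In cyclic order, each starts before the previous one ends. Their final indices therefore form an increasing sequence with $j_{t+1}\le T(j_t)$ and $j_{t+r}=j_t+N$. Choosing $t$ with $j_t\le0<j_{t+1}$ gives $T^{r+1}(0)\ge j_{t+1}+N>N$. So $r\ge\nu-1$, which proves eq. (16).

As in ref. [1], let $P_\ell$ be the number of departures per period with $\ell_j=\ell$. It is shown there that

$$\langle P_\ell\rangle=2\ell\binom{2N}{N-\ell}\Big/\binom{2N}N\le2\ell.\tag{17}$$

We compare $\nu$ with

$$W=\sum_{j=0}^{N-1}\frac1{\ell_j}=\sum_\ell\frac{P_\ell}\ell .$$

Apply Hoeffding's inequality for sampling without replacement, with a union bound over cyclic windows. With probability tending to one, arrivals and departures in every window of $s$ events differ in number by at most $\sqrt{6s\ln N}$. On this event $H<N$ for large $N$, and

$$|\ell_{j+r}-\ell_j|\le\sqrt{12\,r\ln N}+6\ln N\qquad(0\le r\le N).$$

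A step $j\to T(j)$ with $\ell_j\ge\ln^2N$ then contributes $1+o(1)$ to $W$, uniformly in $j$. Any other step contributes at most $\ln^2N$. By eq. (17), the expected number of these other steps is $O(\ln^4N)$. Hence $\nu=(1+o(1))W+o(\sqrt N)$ in probability.

At each level there are as many arrivals as departures. So $W$ is half the sum, over all $2N$ events, of the reciprocal of the larger adjacent value of $h$. By eq. (17), the levels below $\delta\sqrt{2N}$ contribute at most $2\delta$ to the mean of $W/\sqrt{2N}$. We may therefore truncate the reciprocal, pass to the excursion limit, and let $\delta\to0$. This gives

$$\frac W{\sqrt{2N}}\ \longrightarrow\ \frac12\int_0^1\frac{dt}{\mathbf e(t)}\qquad\text{in law.}$$

By an identity of Biane and Yor [13], the right-hand side has the same law as $\max\mathbf e$. Inserting the known distribution of this maximum [13], we arrive at the last result.

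**Theorem 4.** *For a random problem, $k^*/\sqrt{2N}$ converges in law to $\max\mathbf e$. That is, for $x>0$,*

$$\lim_{N\to\infty}\mathrm{Prob}\big(k^*\le x\sqrt{2N}\big)=1+2\sum_{j\ge1}(1-4j^2x^2)\,e^{-2j^2x^2}.$$

## 5 Conclusions

Although the unrestricted local problem is easy to solve, it has a large number of local minima. For a random problem and $2\le k=o(\sqrt N)$, there are $N!\,c_k^Ne^{o(N)}$ of them in probability. For fixed $k$, almost all have energy close to $c_kN/2$, whereas the optimum is of order $\sqrt N$. Non-optimal local minima disappear only when $k$ reaches the scale $\sqrt N$, at a threshold that remains random in the limit.

The shape of a typical local minimum changes between $k=2$ and $k=3$. For pair exchanges, its waiting-times are asymptotically uniform up to half a period. For every fixed $k\geq3$, it selects $k+1$ equally spaced times, and all but $o(N)$ crews wait through at most one of them.

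These results concern the uniform distribution on pairings that admit no strictly improving exchange. A particular descent algorithm need not sample that distribution, and we have not determined the energy at which it stops.
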